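# A Structural Dichotomy for Imperfect-Recall Maxmin Strategies against a Perfect-Recall Opponent

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game Theory, Imperfect Recall, Maxmin Strategies, Complexity Dichotomy.

**Abstract.** We classify the information structures under which a player with imperfect recall can efficiently approximate a behavioral maxmin strategy. The game $G$ is an explicit two-player zero-sum tree with utilities in $[-1,1]$, and the opponent has perfect recall. The answer depends on one polynomial-time computable integer, the *recall rank* $\kappa$, which vanishes exactly for perfect recall. An $\varepsilon$-optimal strategy can be found in time $(|G|/\varepsilon)^{O(\kappa+1)}$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for every individual structure of sufficiently large rank. Unless FPT = W[1], a recursively enumerable class of structures has a fully polynomial approximation scheme if and only if its rank is bounded. We also consider efficiently constructible families of structures with growing numbers of actions. For these, deciding whether the value exceeds a threshold is in P for rank zero, NP-complete for bounded positive rank, and $\exists\mathbb R$-complete for polynomially growing rank.

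## 1 INTRODUCTION

Extensive-form games model sequential decisions under incomplete observation. When both players of a zero-sum game have perfect recall, optimal strategies can be computed by linear programming (Koller and Megiddo, 1992; von Stengel, 1996). Strategies that remember everything are large, however, so practical abstractions merge information sets and let the player forget. A team whose members randomize independently can also be viewed as a single player with imperfect recall.

Without perfect recall, the problem is hard in the worst case. Computing a behavioral maxmin strategy is NP-hard (Koller and Megiddo, 1992), even under A-loss recall (Čermák et al., 2016). Exact versions are hard for the existential theory of the reals (Hansen, 2019; Gimbert et al., 2020). When both players forget, approximation is $\Sigma_2^p$-complete (see Tewolde et al., 2024; Carminati et al., 2026).

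Positive results often restrict the payoffs, as in well-formed games (Lanctot et al., 2012). Others concern one-player games (Gimbert et al., 2025) or mixed strategies (Carminati et al., 2026). Bošanský et al. (2016) gave a general algorithm for behavioral maxmin strategies without absentmindedness. They add bilinear constraints to the sequence form and discretize the action probabilities in every imperfect recall information set. Their running time bound is exponential in the number of information sets.

These results leave open which kinds of forgetting cause the difficulty. The hardness proofs choose an information structure to suit the reduction. The designer of an abstraction starts from a given structure and needs to know whether games with that structure can be solved.

### 1.1 Our Contribution

We answer this question for opponents with perfect recall. We prescribe the information structure of player 1 and leave the rest of the game arbitrary. Player 1 may be absentminded. We introduce the *recall rank* $\kappa$ of a structure and prove the following.

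1. **Algorithm.** For utilities in $[-1,1]$, an $\varepsilon$-optimal strategy is computable in time $(|G|/\varepsilon)^{O(\kappa+1)}$ (Theorem 1). The rank can be 1 even when arbitrarily many information sets have imperfect recall.
2. **Dichotomy.** Unless FPT = W[1], bounded rank characterizes the recursively enumerable classes of structures with a fully polynomial approximation scheme (Theorem 3). Under the Exponential Time Hypothesis, every structure of sufficiently large rank requires exponent $\Omega(\kappa)$ (Theorem 4).
3. **Exact complexity.** Every structure of positive rank with enough actions encodes 3-SAT. Every structure of large enough rank encodes strict quadratic inequalities. Bounded rank keeps the threshold problem in NP (Theorems 2, 5 and 6).

To our knowledge, no such classification was known. The main step is a normal form that extracts $\Omega(\kappa)$ usable quadratic terms from an arbitrary structure (Lemma 3).

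The form of the classification follows Grohe (2007) and Marx (2010) on constraint satisfaction. Our algorithm builds on the relaxation and strategy reconstruction of Bošanský et al. (2016). Two gadgets adapt known hardness ideas for norm maximization (Knauer et al., 2013) and for a single nonconvex square (Pardalos and Vavasis, 1991; Matsui, 1996).

Bodirsky et al. (2012) derive hardness from general nonconvex relations. Miltzow and Schmiermann (2021) derive it from curved constraints by Taylor expansion at small scales, an idea we also use. Both works may apply a relation to arbitrarily many tuples of variables. We have only one copy of the strategy set, and we cannot choose how its bilinear constraints overlap.

The proofs are in the appendix.

## 2 TECHNICAL PRELIMINARIES

A game $G$ is a finite two-player zero-sum game tree with rational chance probabilities and rational utilities in $[-1,1]$. Its encoding length is $|G|$. Player 1 maximizes, and **player 2 has perfect recall throughout**.

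The results also apply to an opponent with A-loss recall and no absentmindedness. Such an opponent can be replaced by its coarsest perfect recall refinement without changing best-response values (Bošanský et al., 2016, Lemma 2).

For vectors, $|\cdot|$ denotes the maximum norm.

### 2.1 Information Structures

**Definition 1.** A *structure* $S$ consists of a finite set $\mathcal I$ of information sets, disjoint finite action sets $A(I)$ with $|A(I)|\ge2$, and a finite prefix-closed set $\Sigma$ of action sequences in which every action occurs. If $\sigma a\in\Sigma$ for one $a\in A(I)$, then this must hold for all $a\in A(I)$. We write $\mathrm{seq}(I)$ for the set of such $\sigma$.

The structure of a game consists of the information sets, actions and sequences of player 1, after moves with a single action have been contracted. It has *perfect recall* if every $\mathrm{seq}(I)$ is a singleton.

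Let $A$ be the set of all actions, $d$ the maximum length of a sequence, and $b=\max_I|A(I)|$. For $K\subseteq\mathcal I$ put
$$n(K)=\sum_{I\in K}(|A(I)|-1).$$
The *dimension* of $S$ is $n=n(\mathcal I)$. We fix a reference sequence $\tau_I\in\mathrm{seq}(I)$ for each $I$.

A behavioral strategy $x$ gives a distribution on each $A(I)$. Its *plan* is $r_x(\sigma)=\prod_{a\in\sigma}x(a)$, with actions counted with multiplicity. Every plan lies in the polytope
$$Q=\Big\{r\ge0:\ r(\emptyset)=1,\ \sum_{a\in A(I)}r(\sigma a)=r(\sigma)\ \ \forall I,\ \forall\sigma\in\mathrm{seq}(I)\Big\}.$$

Any $r\in Q$, together with chance and a strategy of player 2, induces a distribution on the leaves. Let $v(r)$ be the least expected utility over the strategies of player 2. Maximizing $v$ over $Q$ subject to additional linear constraints is a linear program (LP) of polynomial size (von Stengel, 1996).

The *value* is $\mathrm{val}(G)=\max_xv(r_x)$. A strategy $x$ is *$\varepsilon$-optimal* if $v(r_x)\ge\mathrm{val}(G)-\varepsilon$.

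**Lemma 1.** *If $r,r'\in Q$, $0\le\gamma\le1$ and $r\ge(1-\gamma)r'$, then $|v(r)-v(r')|\le2\gamma$.*

### 2.2 Recall Rank

Let $\chi(\sigma)\in\mathbb Z^A$ count the occurrences of each action in $\sigma$. The *confusion vectors* of $I$ are
$$W(I)=\{\chi(\sigma)-\chi(\tau):\sigma,\tau\in\mathrm{seq}(I)\}.$$

**Definition 2.** The *recall rank* $\kappa(S)$ is the largest size of a linearly independent family obtained by taking at most $|A(I)|-1$ vectors from each $W(I)$.

**Proposition 1.** *The rank is zero exactly when $S$ has perfect recall. Moreover,*
$$\kappa(S)=\min_{K\subseteq\mathcal I}\Big(n(K)+\dim\operatorname{span}\bigcup_{I\notin K}W(I)\Big).\tag{1}$$
*A largest family and a minimizing set $K$ are computable in polynomial time.*

*Example 1.*

- A player chooses among $p$ actions, forgets the choice, and then chooses among $q$ actions. The rank is $\min(p,q)-1$.
- A player forgets an initial choice between $a$ and $a'$, and then plays an arbitrarily large game while remembering everything else. Every later information set has imperfect recall. All nonzero confusion vectors equal $\pm(\chi(a)-\chi(a'))$, so the rank is 1.
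- A structure made of $m$ disjoint copies of the first example, with $p=q=2$, has A-loss recall and $d=2$. Its rank is $m$.

### 2.3 Complexity Notions

A *fully polynomial approximation scheme* (FPTAS) finds an $\varepsilon$-optimal strategy in time polynomial in $|G|$ and $1/\varepsilon$. Since $v(r_x)$ is computable in polynomial time, it also approximates the value. The *threshold problem* asks whether $\mathrm{val}(G)$ strictly exceeds a given rational.

The assumption FPT $\ne$ W[1] says that $k$-Clique on $M$ vertices has no $f(k)M^{O(1)}$ algorithm with $f$ computable (Downey and Fellows, 1995). The Exponential Time Hypothesis (ETH) says that, for some $s>0$, 3-SAT on $\nu$ variables has no $O(2^{s\nu})$ algorithm (Impagliazzo and Paturi, 2001). The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals.

## 3 MATHEMATICAL PROGRAMS FOR BOUNDED RECALL RANK

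A point of $Q$ is a plan when it prescribes the same behavior after all sequences leading to the same information set. This condition becomes linear if we fix the behavior. It also becomes linear if we fix the ratios $r(\sigma)/r(\tau)$, whose logarithms are $\langle\chi(\sigma)-\chi(\tau),\ln x\rangle$. We fix behavior on a minimizing set $K$ from (1), and ratios elsewhere.

### 3.1 The Linear Programs

Put $\ell=\kappa-n(K)$. From $\bigcup_{I\notin K}W(I)$ choose a basis $w_1,\dots,w_\ell$ of its span such that
$$\chi(\sigma)-\chi(\tau)=\sum_j\mu_j(\sigma,\tau)w_j,\qquad|\mu_j(\sigma,\tau)|\le2,\tag{2}$$
for all $I\notin K$ and $\sigma,\tau\in\mathrm{seq}(I)$.

Such a basis is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008), and it can be found in polynomial time. Whenever a coefficient exceeds 2 in absolute value, exchange the corresponding vectors. This more than doubles the volume of the basis, which always lies between 1 and $(2d)^\ell$.

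Let $\eta=1/\lceil6d/\varepsilon\rceil$. A *guess* consists of:

- for each $I\in K$, a distribution $p$ on $A(I)$ whose entries are positive multiples of $\eta/|A(I)|$;
- numbers $\theta_1,\dots,\theta_\ell$ that are multiples of $\eta/(8\kappa)$ and have absolute value at most $d\ln(b/\eta)$.

For $I\notin K$ and $\sigma\in\mathrm{seq}(I)$, compute a positive rational $c_{I,\sigma}$ whose logarithm is within $\eta/4$ of $\sum_j\mu_j(\sigma,\tau_I)\theta_j$. The LP of the guess is
$$\begin{aligned}
\max_{r\in Q}\quad&v(r)\\
\text{s.t.}\quad&r(\sigma a)=p(a)\,r(\sigma)&&(I\in K),\\
&(1-\eta)c_{I,\sigma}r(\tau_Ia)\le r(\sigma a)\le(1+\eta)c_{I,\sigma}r(\tau_Ia)&&(I\notin K),
\end{aligned}\tag{3}$$
where $\sigma\in\mathrm{seq}(I)$ and $a\in A(I)$.

The algorithm solves (3) for every guess and keeps the best solution $r$. It returns $x(a)=p(a)$ on $K$ and $x(a)=r(\tau_Ia)/r(\tau_I)$ elsewhere, playing uniformly where the denominator is zero.

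### 3.2 Theoretical Analysis

**Theorem 1.** *For $0<\varepsilon\le1$, the algorithm returns an $\varepsilon$-optimal strategy in time $(|G|/\varepsilon)^{O(\kappa+1)}$. It solves one LP if $\kappa=0$, and otherwise at most*
$$\left(\frac{C\kappa d^2\log(bd/\varepsilon)}{\varepsilon}\right)^{\kappa}$$
*LPs of size polynomial in $|G|$ and $\log(1/\varepsilon)$, where $C$ is an absolute constant.*

Treating the guessed quantities as real unknowns gives an exact result.

**Theorem 2.** *The threshold problem is in $\exists\mathbb R$. For every fixed bound on the recall rank, it is in NP.*

## 4 LOWER BOUNDS FOR EVERY STRUCTURE

### 4.1 Linear Tests and a Normal Form

The opponent can enforce linear inequalities on the plan without altering the structure. We call a linear function of $r$ a *test*. Constant terms are allowed because $r(\emptyset)=1$.

**Lemma 2.** *Let $f_1,\dots,f_m$ be tests with rational coefficients bounded in absolute value by a positive integer $B$. In polynomial time one can build a game with structure $S$ and $m\cdot\mathrm{poly}(|S|)$ nodes, in which player 2 moves once and*
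$$v(r_x)=\frac{\min_jf_j(r_x)}{B|\Sigma|}.$$

The next lemma shows that tests can read both the coordinates of a strategy and many quadratic functions of them.

**Lemma 3.** *Let $1\le k\le\lceil\kappa/6\rceil$. In time polynomial in $|S|$ one can compute the following rational data:*

- *affine coordinates $t\in\mathbb R^n$ for strategies, and an integer $C$ such that every $t$ with $|t|\le1/C$ is a strategy;*
- *tests $\hat t_1,\dots,\hat t_n$, $Z_1,\dots,Z_k$, and $\alpha_I$ for $I\in\mathcal I$;*
- *quadratic forms $q_1,\dots,q_k$ and linear forms $D_1,\dots,D_k$ with*
$$q_i(t_1,\dots,t_k,0,\dots,0)=t_i^2-D_i(t_1,\dots,t_{i-1})^2.\tag{4}$$

*At the plan of any strategy with coordinates $t$, the tests satisfy:*

*(a) $|\hat t-t|\le C|t|^2$, $\ |Z_i-q_i(t)|\le C|t|^3$, and $|\alpha_I-1|\le C|t|$;*

*(b) if all $\alpha_I\ge0$, then $|t|\le C|\hat t|$.*

Working near $t=0$ lets us impose arbitrary linear inequalities on $n$ variables and a weighted sum of $k$ squares.

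**Lemma 4.** *Let $1\le k\le\lceil\kappa/6\rceil$. In polynomial time one can compute positive rationals $\lambda_1,\dots,\lambda_k$ and a positive integer $C_S$ with the following property. Put $z(y)=\sum_{i\le k}\lambda_iy_i^2$.*

*Suppose we are given an integer $R\ge1$ in binary and rational affine functions $g_1,\dots,g_m$ on $\mathbb R^n\times\mathbb R$, each with absolute coefficient sum at most $R$. Then we can build, in polynomial time, a game $G$ with structure $S$ and $(m+1)\,\mathrm{poly}(|S|)$ nodes such that:*

*(i) if some $y\in[-R,R]^n$ has $g_j(y,z(y))\ge0$ for all $j$, then $\mathrm{val}(G)\ge1/(C_SR^{17})$;*

*(ii) if no $y\in\mathbb R^n$ has $g_j(y,z(y))\ge-1$ for all $j$, then $\mathrm{val}(G)\le0$.*

The exponent 17 does not depend on $S$, which is essential for the next two theorems.

### 4.2 The Dichotomy

**Theorem 3.** *Assume FPT $\ne$ W[1], and let $\mathcal C$ be a recursively enumerable class of structures. For games whose structure $S$ lies in $\mathcal C$, the following are equivalent:*

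1. *The recall rank is bounded on $\mathcal C$.*
2. *There is an FPTAS.*
3. *The value can be approximated within $\varepsilon$ in time $f(S)(|G|/\varepsilon)^{O(1)}$ for some computable $f$.*

**Theorem 4.** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed structure $S$ with $\kappa(S)\ge1/c$, the value of games with structure $S$ cannot be approximated within $\varepsilon$ in time $O((|G|/\varepsilon)^{c\kappa(S)})$.*

Both proofs use each square in Lemma 4 to force one variable to be an integer.

### 4.3 Exact Computation

When $\varepsilon$ may be exponentially small, a single square suffices for hardness.

**Theorem 5.** *There is a polynomial-time algorithm that takes a 3-CNF formula on $\nu$ variables and any structure $S$ without perfect recall of dimension at least $2\nu+1$. It outputs a game with structure $S$ and a rational $\varepsilon>0$. The value is at least $\varepsilon$ if the formula is satisfiable, and at most $0$ otherwise.*

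**Theorem 6.** *There is a polynomial-time algorithm that takes rational quadratic forms $P_1,\dots,P_m$ on $\mathbb R^\nu$ and any structure $S$ with $\kappa(S)\ge3(\nu+2)(\nu+3)$. It outputs a game with structure $S$ whose value is positive exactly when some $y$ satisfies $P_j(y)>0$ for all $j$.*

The proof obtains every quadratic form from (4) and builds one further test that dominates the cubic errors.

**Corollary 1.** *Let $S_1,S_2,\dots$ be structures such that $S_m$ has dimension at least $m$ and is computable in time polynomial in $m$. On games with these structures, the threshold problem is:*

- *in P if all ranks are zero;*
- *NP-complete if all ranks are positive and bounded by a constant;*
- *$\exists\mathbb R$-complete if $\kappa(S_m)\ge m^\beta$ for a fixed $\beta>0$.*

The first case is the classical perfect recall result. The second includes families in which only one information set has imperfect recall, with two actions and two incoming sequences.

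## 5 CONCLUSIONS

Against an opponent with perfect recall, and assuming FPT $\ne$ W[1], recall rank determines which recursively enumerable classes of structures have an FPTAS. The rank can be computed before an abstraction is solved. It shows that reusing one forgotten distinction in many information sets is cheap, while many independent distinctions affecting different decisions are expensive.

The lower bounds concern worst-case games with a given structure, so special payoffs can still make a game easy. We have not determined the best constant in the exponent, or the exact complexity for unbounded ranks of subpolynomial growth. We also leave open a corresponding classification of the opponent's structures.

## APPENDIX

### Proof of Lemma 1

Fix a strategy of player 2. The leaf distributions induced by $r$ and $r'$ satisfy $\pi\ge(1-\gamma)\pi'$. Their total variation distance is therefore at most $\gamma$, and the expected utilities differ by at most $2\gamma$. Taking minima over the strategies of player 2 gives the claim. ∎

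### Proof of Proposition 1

Since $|A(I)|\ge2$, the rank is zero exactly when all confusion vectors vanish. This holds under perfect recall.

Conversely, suppose that they vanish. All sequences in $\mathrm{seq}(I)$ then have the same length, so each action can occur at only one position of a sequence. Thus $\chi(\sigma)$ determines $\sigma$, and each $\mathrm{seq}(I)$ is a singleton.

For (1), consider two matroids on the set $E$ of pairs $(I,w)$ with $w\in W(I)$. The first is the linear matroid of the vectors $w$, with rank function $\rho_1$. The second allows at most $|A(I)|-1$ pairs for each $I$, and has rank function $\rho_2$. The matroid intersection theorem (Edmonds, 1979) gives
$$\kappa=\min_{U\subseteq E}\big(\rho_1(U)+\rho_2(E\setminus U)\big),$$
and both a largest common independent set and a minimizer $U$ are computable in polynomial time.

Let $K$ consist of those $I$ with at least $|A(I)|-1$ pairs outside $U$. Move into $U$ all pairs with $I\notin K$. Each move lowers the second term by one and raises the first by at most one. Hence the expression in (1) is at most $\kappa$ for this $K$. By Definition 2, it is at least $\kappa$ for every $K$. ∎

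### Proof of Theorem 1

*Some LP has a nearly optimal value.* Let $x^*$ be optimal, and put $M_I=|A(I)|/\eta$. Give each $a\in A(I)$ the mass
$$\frac{1+\lfloor(1-\eta)M_Ix^*(a)\rfloor}{M_I}.$$
These masses sum to at most 1. Assign the remainder to any action. The resulting strategy $x'$ lies on the grid and satisfies $x'\ge(1-\eta)x^*$ and $x'\ge\eta/b$. Thus $r_{x'}\ge(1-d\eta)r_{x^*}$, and Lemma 1 gives
$$v(r_{x'})\ge\mathrm{val}(G)-2d\eta.$$

Each $\langle w_j,\ln x'\rangle$ is a difference of two numbers in $[-d\ln(b/\eta),0]$. Round it toward zero to a grid value $\theta_j$, and take $p=x'$ on $K$. By (2), $\ln c_{I,\sigma}$ is within
$$2\ell\cdot\frac{\eta}{8\kappa}+\frac\eta4\le\frac\eta2$$
of $\ln(r_{x'}(\sigma)/r_{x'}(\tau_I))$, where the first term is absent if $\ell=0$. Hence $r_{x'}$ is feasible for this guess.

*Reconstruction loses little.* Let $r$ be feasible for any guess, and let $x$ be the reconstructed strategy. We claim that
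$$r(\sigma a)\ge(1-2\eta)\,x(a)\,r(\sigma)$$
for all $I$, $\sigma\in\mathrm{seq}(I)$ and $a\in A(I)$. This is clear for $I\in K$. For $I\notin K$, summing the upper bounds in (3) gives $r(\sigma)\le(1+\eta)c_{I,\sigma}r(\tau_I)$. The lower bounds then give
$$r(\sigma a)\ge(1-\eta)c_{I,\sigma}x(a)r(\tau_I)\ge\frac{1-\eta}{1+\eta}\,x(a)r(\sigma),$$
which proves the claim.

Induction along sequences yields $r\ge(1-2d\eta)r_x$, so $v(r_x)\ge v(r)-4d\eta$. The total loss is at most $6d\eta\le\varepsilon$.

*Running time.* For $I\in K$ we have $|A(I)|\le\kappa+1$. The number of guesses is therefore at most
$$\left(\frac{\kappa+1}\eta\right)^{n(K)}\left(1+\frac{16\kappa d\ln(b/\eta)}\eta\right)^{\ell}.$$
This gives the stated bound because $n(K)+\ell=\kappa$. Finally, $|\ln c_{I,\sigma}|\le2\kappa d\ln(b/\eta)+1$, so the coefficients can be computed in time polynomial in $|G|$ and $\log(1/\varepsilon)$. ∎

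### Proof of Theorem 2

Adding a strategy $x$ and the equations $r(\sigma a)=x(a)r(\sigma)$ to the LP for $v$ gives membership in $\exists\mathbb R$.

Now let $\kappa$ be bounded. Let $\Delta\le(2d)^\ell$ be the absolute value of a nonzero $\ell\times\ell$ minor of $(w_1,\dots,w_\ell)$, with $\Delta=1$ if $\ell=0$. By Cramer's rule and (2), the numbers $\Delta\mu_j(\sigma,\tau)$ are integers of polynomial magnitude.

Guess a set of actions, and call a sequence *supported* if it uses only these actions. Introduce real parameters: distributions $p$ on the sets in $K$, and $\zeta_1,\dots,\zeta_\ell>0$. There are at most $2\kappa$ parameters. Impose the following constraints on $r\in Q$:

- $r(\sigma)=0$ for unsupported $\sigma$;
- $r(\sigma a)=p(a)r(\sigma)$ at the sets in $K$;
- $r(\sigma a)=\prod_j\zeta_j^{\Delta\mu_j(\sigma,\tau)}\,r(\tau a)$ for $I\notin K$, $a\in A(I)$ and supported $\sigma,\tau\in\mathrm{seq}(I)$.

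In any solution, all sequences of positive weight leading to an information set induce the same behavior. Thus every solution is a plan.

Conversely, every plan $r_x$ is a solution for some choice of the guess and the parameters. Guess the support of $x$ and set $p=x$ on $K$. Let $\tilde x$ be $x$ with its zeros replaced by ones, and take $\zeta_j=\exp(\langle w_j,\ln\tilde x\rangle/\Delta)$.

For fixed parameters, maximizing $v$ is an LP with bounded objective. Write it in standard form and clear the monomial denominators. If it is feasible, it has an optimal basic solution. Guess the rows and columns of the corresponding nonsingular submatrix.

It remains to decide whether, for some admissible parameters, this submatrix is nonsingular and its basic solution is feasible with value above the threshold. By Cramer's rule, this is a Boolean combination of polynomial sign conditions in at most $2\kappa$ variables. The polynomials have polynomial degree and coefficient length, and can be computed by interpolation. Such a formula in a fixed number of variables is decidable in polynomial time (Renegar, 1992). ∎

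### Proof of Lemma 2

Player 2 chooses $j$. Chance then chooses $\sigma\in\Sigma$ uniformly. Player 1 is led through the information sets of the actions of $\sigma$, in order. At her first deviation from $\sigma$, the game ends with utility 0. If she plays all of $\sigma$, her utility is the coefficient of $r(\sigma)$ in $f_j$, divided by $B$.

All nodes labeled $I$ form one information set. By Definition 1, the sequences of player 1 are exactly those in $\Sigma$. Her expected utility against $j$ is $f_j(r_x)/(B|\Sigma|)$. ∎

### Proof of Lemma 3

*The base point.* Let $T$ be the $n$-dimensional space of vectors $h\in\mathbb R^A$ that sum to zero on every $A(I)$. Take a largest family from Definition 2, and write it as
$$w_i=\chi(\sigma_i)-\chi(\sigma_i'),\qquad\sigma_i,\sigma_i'\in\mathrm{seq}(I_i),\qquad i=1,\dots,\kappa.$$
Choose distinct actions $a_i\in A(I_i)$. They exhaust no action set, so the forms $L_i(h)=h(a_i)$ are independent on $T$.

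For a fully mixed strategy $x^0$, define
$$M_i(h)=\sum_aw_i(a)\frac{h(a)}{x^0(a)}.$$
The form associated in this way with a vector $w$ vanishes on $T$ exactly when $w$ is proportional to $x^0$ on each $A(I)$. Denote the space of these vectors by $N(x^0)$.

Consider two candidates for $x^0$: the uniform strategy, and the strategy proportional to $(2,1,\dots,1)$ at every information set. Their spaces $N(x^0)$ intersect only in zero. One of the two therefore meets $\operatorname{span}(w_i)$ in dimension at most $\kappa/2$. Fix that candidate, and keep at least $\kappa/2$ indices for which the $M_i$ are independent on $T$.

*A triangular subfamily.* Suppose that $j<k$ of these indices have been selected. Let $F$ be the span of their $2j$ forms. At most $2j$ of the kept indices have $L_i\in F$, and at most $2j$ have $M_i\in F$. The selected indices are in both groups, so at most $3j<\kappa/2$ indices are in either.

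Select an index $i$ with $L_i,M_i\notin F$. Choose $h^{j+1}\in T$ annihilated by $F$ but by neither $L_i$ nor $M_i$. A basis vector of the annihilator of $F$, or a sum of two basis vectors, has this property.

Renumber the selected indices as $1,\dots,k$. Then $L_i(h^j)=M_i(h^j)=0$ for $j>i$, and $c_i=L_i(h^i)M_i(h^i)\ne0$. In particular, $h^1,\dots,h^k$ are independent. Put $q_i=L_iM_i/c_i$. At $h=\sum_js_jh^j$ we have
$$q_i=(s_i+\phi_i)(s_i+\psi_i),$$
where $\phi_i$ and $\psi_i$ are linear in $s_1,\dots,s_{i-1}$. The triangular substitution $t_i=s_i+(\phi_i+\psi_i)/2$ gives (4), with $D_i=(\phi_i-\psi_i)/2$. Extend the corresponding basis to all of $T$, and write strategies as $x=x^0+h$ with $h=Vt$.

*The tests.* Put $r^0=r_{x^0}$ and
$$Y_{\sigma,a}(r)=\frac{r(\sigma a)-x^0(a)r(\sigma)}{r^0(\sigma)}.$$
Let $Y$ be the vector with entries $Y_{\tau_I,a}$ for $a\in A(I)$, and let $V^+$ be a rational left inverse of $V$. Define
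$$\hat t=V^+Y,\qquad Z_i=\frac{Y_{\sigma_i,a_i}-Y_{\sigma_i',a_i}}{c_i},\qquad\alpha_I=\frac{2r(\tau_I)}{r^0(\tau_I)}-1.$$

At the plan of $x^0+h$,
$$Y_{\sigma,a}=h(a)\frac{r(\sigma)}{r^0(\sigma)},\qquad\frac{r(\sigma)}{r^0(\sigma)}=\prod_{a'\in\sigma}\Big(1+\frac{h(a')}{x^0(a')}\Big).$$
We have $|h|\le1$, and the coefficients of this product sum to at most $(b+2)^d$. The product therefore differs from $1+\sum_{a'\in\sigma}h(a')/x^0(a')$ by at most $(b+2)^d|h|^2$. This gives all three estimates in (a).

If all $\alpha_I\ge0$, then $|h|\le2|Y|$. The vector $Y$ lies in $T$, so $Y=V\hat t$, and (b) follows.

Each $h^j$ solves a linear system in the original forms. The remaining operations are matrix products, basis completion and inversions. All data, including a sufficiently large $C$, are thus computable in polynomial time. ∎

### Proof of Lemma 4

In this proof, implicit constants are computable in time polynomial in $|S|$. They do not depend on $R$, $\delta$ or the strategy.

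Choose an integer $B\ge1$ with $D_i^2\le B\sum_{j<i}t_j^2$ for all $i$, and put $\omega=1/(2kB)$. Then
$$\sum_i\omega^iD_i^2\le\frac12\sum_{j\le k}\omega^jt_j^2.$$
So $q=\sum_i\omega^iq_i$ is positive definite on the first $k$ coordinates. Apply a rational change of these coordinates to both $t$ and $\hat t$, so that
$$q(t_1,\dots,t_k,0,\dots,0)=\sum_i\lambda_it_i^2,\qquad\lambda_i>0.$$
The estimates of Lemma 3 still hold with a larger constant. Put $Z=\sum_i\omega^iZ_i$.

Let $\delta=1/(C'R^4)$ for a sufficiently large constant $C'$. Let $H$ multiply the first $k$ coordinates by $\delta^2$ and the others by $\delta^3$. For $|y|\le R+1$,
$$q(Hy)=\delta^4z(y)+O(R^2\delta^5).\tag{5}$$
Define $\hat y=H^{-1}\hat t$ and $\hat z=\delta^{-4}Z$. Apply Lemma 2 to the tests
$$\alpha_I,\qquad R+1\pm\hat y_i,\qquad g_j(\hat y,\hat z)+\tfrac12.$$
Their coefficients are $O(R\delta^{-4})=O(R^{17})$.

(i) Play the strategy $t=Hy$, for which $|t|\le R\delta^2$. Lemma 3(a) and (5) give
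$$\hat y=y+O(R^2\delta),\qquad\hat z=z(y)+O(R^3\delta).$$
Each $g_j$ therefore changes by $O(R^4\delta)$. For large $C'$, every test is at least $1/4$, which gives the stated bound on the value.

(ii) Suppose that some strategy makes all tests nonnegative. Then $|\hat y|\le R+1$, and Lemma 3(b) gives $|t|=O(R\delta^2)$. By Lemma 3(a), $t=H\hat y+O(R^2\delta^4)$, and hence $Z=q(H\hat y)+O(R^3\delta^6)$. By (5), $\hat z=z(\hat y)+O(R^3\delta)$. Thus, for large $C'$,
$$g_j(\hat y,z(\hat y))\ge-\tfrac12-O(R^4\delta)\ge-1$$
for all $j$. This contradicts the hypothesis of (ii). ∎

### Proofs of Theorems 3 and 4

*A common reduction.* Consider $k$ variables with values in $\{1,\dots,M\}$ and a list of $F$ forbidden partial assignments. We ask whether some full assignment avoids the list.

Let $S$ satisfy $k\le\lceil\kappa/6\rceil$ and $n\ge2k$. In Lemma 4, name the first $2k$ variables $s_1,\dots,s_k,p_1,\dots,p_k$, so that $z=\sum_i\lambda_is_i^2$. Impose
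$$1\le s_i\le M,\qquad p_i\ge(2a+1)s_i-a(a+1)\quad(a=0,\dots,M),\qquad\sum_i\lambda_ip_i\le z.$$
For each forbidden assignment $(a_i)_{i\in J}$, also impose
$$\sum_{i\in J}(p_i-2a_is_i+a_i^2)\ge1.\tag{6}$$
An assignment $s$ that avoids the list satisfies all these inequalities with $p_i=s_i^2$.

Conversely, put $\Lambda=(1+\sum_i\lambda_i)/\min_i\lambda_i$ and $\gamma=1/(5k\Lambda)$. Suppose that no inequality is violated by more than $\gamma$. Let $a_i\in\{1,\dots,M\}$ be an integer nearest to $s_i$, and let $e_i=|s_i-a_i|$. The inequality with $a=\lfloor s_i\rfloor$ gives
$$p_i-s_i^2+\gamma\ge e_i(1-e_i)\ge e_i/2.$$
The inequality involving $z$ gives
$$\sum_i\lambda_i(p_i-s_i^2+\gamma)\le\gamma\Big(1+\sum_i\lambda_i\Big).$$
Hence $p_i-s_i^2\le\gamma\Lambda$ and $e_i\le2\gamma\Lambda$. If $(a_i)$ contained a forbidden assignment, the left side of (6) would be
$$\sum_{i\in J}(p_i-s_i^2+e_i^2)\le3k\gamma\Lambda=\tfrac35<1-\gamma,$$
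a contradiction. So $(a_i)$ avoids the list.

Divide all inequalities by $\gamma$ and apply Lemma 4 with $R=O_S(M^2)$. The game has size $O_S((M+F)\log(2M))$. Approximating its value within a suitable $\varepsilon=\Omega_S(M^{-34})$ decides the instance. The reduction takes time $O_S((M+F)^{O(1)})$, with an absolute exponent and with constants computable from $S$.

*Theorem 3.* Statement 1 implies statement 2 by Theorem 1, and statement 2 implies statement 3.

Suppose that statement 3 holds and the rank is unbounded. Given a $k$-Clique instance on $M$ vertices, enumerate $\mathcal C$ until a structure with $\kappa\ge6k$ appears. This structure depends only on $k$, and $n\ge\kappa\ge2k$. For each pair of variables, forbid equal or nonadjacent vertices. The reduction then solves Clique in time $f'(k)M^{O(1)}$ with $f'$ computable, a contradiction.

*Theorem 4.* Take $c\le1/2$ and $k=\lceil\kappa/6\rceil$. Then $\kappa\ge2$, so $n\ge\kappa\ge2k$. Split the $\nu$ variables of a 3-CNF formula into $k$ blocks, padding them to equal size. Each block has $M=2^{\lceil\nu/k\rceil}$ assignments. A clause forbids assignments to at most three blocks, so $F=O_S(M^3)$ after duplicates are removed. Hence $|G|/\varepsilon=O_S(M^{38})$.

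The supposed algorithm would decide the formula in time $O_S(M^{38c\kappa}+M^{c_0})$ for an absolute constant $c_0$. Since $k\ge\kappa/6\ge1/(6c)$, this is
$$O_S\big(2^{228c\nu}+2^{6c_0c\nu}\big).$$
For a sufficiently small absolute $c$, this contradicts ETH. ∎

### Proof of Theorem 5

By Proposition 1, Lemma 4 applies with $k=1$. Name the first variable $s$, so that $s^2=z/\lambda_1$. Use $2\nu$ further variables $\xi_j,p_j$, and abbreviate
$$s_j=\sum_{i\le j}3^{i-1}\xi_i,\qquad U_j=\frac{3^{j-1}-1}2,\qquad E=\sum_j\big(9^{j-1}\xi_j+2\cdot3^{j-1}p_j\big).$$
Impose
$$0\le\xi_j\le1,\qquad p_j\ge0,\qquad p_j\ge s_{j-1}-U_j(1-\xi_j),\tag{7}$$
together with $s=s_\nu$ and $E\le s^2$. Represent literals by $\xi_j$ and $1-\xi_j$, and require the literals of each clause to sum to at least 1. A satisfying assignment meets all constraints with $p_j=\xi_js_{j-1}$.

For the converse, first note that (7) implies
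$$\xi_js_{j-1}-p_j\le\min\{\xi_js_{j-1},\ (1-\xi_j)(U_j-s_{j-1})\}\le U_j\xi_j(1-\xi_j).$$
The last step averages the two terms with weights $1-\xi_j$ and $\xi_j$. Since
$$s_\nu^2=\sum_j\big(9^{j-1}\xi_j^2+2\cdot3^{j-1}\xi_js_{j-1}\big),$$
it follows that
$$E-s_\nu^2\ge\sum_j3^{j-1}\xi_j(1-\xi_j).\tag{8}$$

Now suppose that all constraints hold up to $\gamma=9^{-\nu}/40$. Clip each $\xi_j$ to $\xi_j'\in[0,1]$, and put $p_j'=p_j+3^{j-1}\gamma$. Since $2U_j+1=3^{j-1}$, the primed variables satisfy (7) exactly.

We have $E'\le E+9^\nu\gamma$ and $|s-s_\nu'|\le3^\nu\gamma\le1$. As $2s_\nu'+1\le3^\nu$, the latter gives $s^2\le(s_\nu')^2+9^\nu\gamma$. Therefore
$$E'-(s_\nu')^2\le\gamma+2\cdot9^\nu\gamma\le\tfrac1{10}.$$
By (8), each $\xi_j'$ is within $1/5$ of 0 or 1. The primed literals of each clause sum to at least $1-4\gamma>3/5$, so one of them rounds to 1. The formula is therefore satisfiable.

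Divide the constraints by $\gamma$ and apply Lemma 4. A suitable $R$ has polynomial bit length. ∎

### Proof of Theorem 6

Here implicit constants are computable in polynomial time from $S$ and the forms $P_j$. They do not depend on the numbers $B_1,B_2,B_3,B'$ chosen below.

*Obtaining all quadratic forms.* Add two variables, so that $y=(y_0,y_1,\dots,y_\nu,y_*)$. The space of quadratic forms in $y$ has dimension $k=(\nu+2)(\nu+3)/2\le\kappa/6$. Apply Lemma 3 with this $k$.

We successively substitute linear forms in $y$ for $t_1,\dots,t_k$, and zero for the other coordinates. At step $i$, equation (4) shows that $q_1,\dots,q_{i-1}$ and $D_i$ are already determined as functions of $y$.

The squares of the forms $y_a$ and $y_a+y_{a'}$ span all quadratic forms. So one of these squares, say $L^2$, lies outside the span of $q_1,\dots,q_{i-1}$. Then at least one of $-D_i^2$ and $L^2-D_i^2$ lies outside that span. Set $t_i=0$ or $t_i=L$ accordingly.

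This defines a linear map $t=Hy$ for which the $q_i(Hy)$ form a basis of all quadratic forms. In particular, $H$ is injective. Let $H^+$ be a rational left inverse, and put $\hat y=H^+\hat t$.

Expand a form $P$ in this basis, and let $X_P$ be the same linear combination of the tests $Z_i$. We use only $P\in\{P_1,\dots,P_m,\ y_0^2,\ y_0y_*\}$, and call the resulting tests $X_1,\dots,X_m,X_0,X_*$. By Lemma 3(a), for every strategy $t$ and every $y$,
$$|X_P-P(y)|=O\big(|t|^3+|t-Hy|\,(|t|+|y|)\big).\tag{9}$$

*The game.* By Lemma 2, we can build a game whose value is positive exactly when some strategy satisfies all of the following strict linear inequalities:

1. $\alpha_I>0$ for all $I$, and $|\hat t|<1/B_3$;
2. $|\hat t-H\hat y|<B_1X_0$;
3. $|\hat y_a|<\hat y_0$ for every index $a\ne0$;
4. $\hat y_*>B_2X_0$;
5. $X_j>X_*$ for $j=1,\dots,m$.

*Completeness.* Suppose that $P_j(\bar y)>0$ for all $j$. By homogeneity, assume $|\bar y|<1$. Take $y=(\delta,\delta\bar y,B'\delta^2)$ and $t=Hy$. For fixed $B'$ and small $\delta>0$, this is a strategy and $|y|=\delta$. Lemma 3(a) and (9) give
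$$\hat y=y+O(\delta^2),\qquad\hat t-H\hat y=O(\delta^2),\qquad X_0=\delta^2+O(\delta^3).$$
Choose $B_1\ge1$ larger than twice the constant in the second estimate. Then condition 2 holds for small $\delta$. For any $B_2$, a sufficiently large $B'$ ensures condition 4 for small $\delta$. Finally,
$$X_j=\delta^2P_j(\bar y)+O(\delta^3),\qquad X_*=B'\delta^3+O(\delta^3).$$
So, for any $B_3$, conditions 1, 3 and 5 also hold once $\delta$ is small enough. The reduction does not need to compute $\delta$ or $B'$.

*Soundness.* Suppose that a strategy $t$ satisfies all five conditions. Condition 1 and Lemma 3(b) give $|t|=O(1/B_3)$. By Lemma 3(a), $X_0=O(|t|^2)$, so condition 2 gives
$$|t-H\hat y|=O(B_1|t|^2).$$
For sufficiently large $B_3$, this is at most $|t|/2$, and hence $|t|=O(|\hat y|)$.

By condition 3, $\delta:=\hat y_0=|\hat y|>0$. Equation (9) now gives
$$|X_P-P(\hat y)|\le C_1\delta^3$$
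for a computable $C_1=O(B_1)$. Set $B_2=4C_1$. Since $\delta=O(1/B_3)$, we can also choose $B_3$ so that $C_1\delta\le1/2$.

Then $X_0\ge\delta^2/2$, and condition 4 gives $\hat y_*>2C_1\delta^2$. It follows that
$$X_*\ge\delta\hat y_*-C_1\delta^3>C_1\delta^3.$$
By condition 5, $P_j(\hat y)\ge X_j-C_1\delta^3>0$ for every $j$.

The numbers $B_1,B_2,B_3$ are computable in polynomial time, so the whole reduction is polynomial. ∎

### Proof of Corollary 1

For rank zero, every point of $Q$ is a plan, and one LP gives the value. For bounded positive rank, apply Theorem 2, and Theorem 5 with $S_{2\nu+1}$.

In the last case, membership follows from Theorem 2. For hardness we use Mnëv's theorem: it is $\exists\mathbb R$-complete to decide whether points in the plane can realize a prescribed strict orientation for every triple (Mnëv, 1988; see Matoušek, 2014). Each orientation determinant is a quadratic form in the coordinates. Theorem 6 therefore applies with $S_m$ for an integer $m\ge(3(\nu+2)(\nu+3))^{1/\beta}$, which can be chosen polynomial in $\nu$. ∎
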